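# A Dimension Bound of Order 2^{3n/5} for Reflection-invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest dimension in which a reflection-invariant kernel classifies a Boolean function $f$ correctly on all of $\{-1,1\}^n$ equals the smallest number of monomials in a polynomial that sign-represents $f$. The spectral lower bound $\|\hat f\|_\infty^{-1}$ on this number never exceeds $2^{n/2}$. For every $n\ge 20$, we exhibit a specific function, computable in polynomial time, that requires dimension at least $2^{3n/5-15}$. The same bound holds for the size of threshold-of-parity circuits. It remains valid for classifiers that make no error but may abstain on any proper subset of the inputs. For such classifiers, it is tight for our function up to a constant factor. The proof is elementary. It starts from a bound for arbitrary finite Abelian groups in which the largest Fourier-coefficient of $f$ is replaced by a local average of the absolute values of the coefficients.

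## 1 Introduction

Doliwa, Kallweit and Simon [4] showed that a *single* target function can be hard for a whole family of kernels. They considered kernels over the Boolean cube that are reflection-invariant, a family that contains the polynomial, Gaussian, ANOVA and DNF kernels. If such a kernel represents $f$, it also represents every reflection of $f$. Forster's theorem [5] then shows that its feature space has dimension

$$d_{inv}(f)\ \ge\ \|\hat f\|_\infty^{-1}\ . \tag{1}$$

In circuit complexity, the parameter $d_{inv}(f)$ is known as the *threshold density* of $f$. It is the number of parity gates that a threshold-of-parity circuit for $f$ must have. In this form, (1) goes back to Bruck [1].

By Parseval's identity, the right-hand side of (1) is at most $2^{n/2}$. This value is attained by bent functions such as the inner product modulo 2. The refinement of (1) in [4, Corollary 24] stops at the same point. A counting argument, on the other hand, shows that almost all functions require dimension $\Omega(2^n)$; see Saks [9] and O'Donnell and Servedio [8]. The lifting method of Krause and Pudlák [6] has led to strong bounds for very simple functions, such as intersections of halfspaces [10] and constant-depth circuits [11], but not to a larger exponent. We know of no published lower bound beyond $O(2^{n/2})$ for a function computable in polynomial time.

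In this paper, we raise the exponent from $1/2$ to $3/5$. For $n=10m$ with $m\ge2$, we define a function $f$ by a few operations in finite fields of characteristic 2, and we prove that

$$d_{inv}(f)\ \ge\ \frac{2^{3n/5}}{576}\ .$$

The argument does not pass through the family of reflections of $f$. Let $p$ be a classifier for $f$, normalized so that $\hat p^{\,2}$ is a probability distribution. We first show that (1) remains true, up to a constant factor, when $|\hat f|$ is replaced by its convolution with $\hat p^{\,2}$. For a bent function this gains nothing. We therefore choose a function whose large Fourier-coefficients lie on four quadratic cones, each of density about $2^{-n/5}$. It then suffices to show that $\hat p^{\,2}$ cannot concentrate on a translate of one of these cones.

This is done by playing two inequalities against each other. The first bounds the mass of $\hat p^{\,2}$ on a cone in terms of a certain average of $|p|$. The second bounds that average in terms of the masses on the *other three* cones. If $p$ has few monomials, the two together force all the masses to be small.

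Some ingredients are borrowed. Lemma 2 is the Hardy–Littlewood majorant property for exponent 4, and Lemma 3 uses the splitting argument from Marcinkiewicz interpolation [13]. The character sums over an elliptic cone are classical [3]. Lemma 8 turns them into an estimate of restricted-isometry type, with $q^3$ rows and sparsity $q^2$ in its basic four-dimensional form. Kümmerle and Mixon [7] recently obtained explicit restricted isometries with this exponent $2/3$. Their result prompted us to look for such an estimate, and we do not claim its four-dimensional form as new. Our contributions are Theorem 4, the construction of $f$, and the way the two inequalities are combined.

Section 2 fixes the notation and translates kernels into sparse polynomials. Section 3 proves the general dimension bound. Section 4 defines the hard function and computes its Fourier-expansion. Section 5 contains the main result, and Section 6 lists some open problems.

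## 2 Definitions and Notations

### 2.1 Preliminaries and Fourier-expansion

Let $(D,+)$ be a finite Abelian group with characters $\chi_\xi$, indexed by $\xi\in D$ so that $\chi_\xi\chi_\zeta=\chi_{\xi+\zeta}$. Expectations refer to the uniform distribution on $D$. We write $[P]$ for the number that is 1 if statement $P$ is true and 0 otherwise. For $g:D\to\mathbb R$, let

$$\hat g(\xi):=\mathop{\mathbf E}_x\, g(x)\overline{\chi_\xi(x)}\ ,\qquad \|g\|^2:=\mathop{\mathbf E}_x\, g(x)^2=\sum_\xi|\hat g(\xi)|^2\ ,$$

and let $S(g):=\{\xi:\hat g(\xi)\ne0\}$. We use two standard identities for real-valued functions:

$$\widehat{gh}(\xi)=\sum_\zeta \hat g(\xi-\zeta)\,\hat h(\zeta)\ , \tag{2}$$

$$\sum_\xi|\hat g(\xi)|^4=\mathop{\mathbf E}_{x,v,v'}\ g(x)\,g(x+v)\,g(x+v')\,g(x+v+v')\ . \tag{3}$$

### 2.2 Kernel-based Classification

A kernel over $D$ is a real, symmetric, positive semidefinite matrix $K$. As in [4], it is called *rotation-invariant* if $K(x+v,y+v)=K(x,y)$ for all $x,y,v\in D$. When $D$ is the Boolean cube, such a kernel is called *reflection-invariant*.

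A dual vector $\alpha:D\to\mathbb R$ defines the classifier $p(x)=\sum_y\alpha(y)K(x,y)$. Let $f:D\to\{-1,1\}$ be a target function.

- A function $p:D\to\mathbb R$ *represents* $f$ if $f(x)p(x)>0$ for all $x$.
- It *weakly represents* $f$ if $f(x)p(x)\ge0$ for all $x$ and $p$ is not identically zero. A zero of $p$ can be viewed as an abstention.

In both cases, $fp=|p|$. Let $d_{rot}(f)$ be the smallest dimension of a feature space of a rotation-invariant kernel that has a classifier representing $f$. On the cube, we write $d_{inv}(f)$. The parameters $d^{\,weak}_{rot}(f)$ and $d^{\,weak}_{inv}(f)$ are defined in the same way with weak representations, and they can only be smaller.

The following observation is implicit in [4, Section 4.2].

**Lemma 1** *The parameter $d_{rot}(f)$ is the minimum of $|S(p)|$ over all $p$ that represent $f$. The same holds for $d^{\,weak}_{rot}(f)$ and weak representations.*

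**Proof:** A rotation-invariant kernel has the form $K(x,y)=k(x-y)$. Each $\chi_\xi$ is an eigenvector of $K$ with eigenvalue $|D|\,\hat k(\xi)$. Hence $K$ has rank $|S(k)|$, and every classifier $p$ satisfies $S(p)\subseteq S(k)$. The rank of $K$ is the smallest dimension of a feature space for $K$.

Conversely, let $p$ be given. Since $p$ is real, $S(p)=-S(p)$. Thus $K(x,y)=\sum_{\xi\in S(p)}\chi_\xi(x-y)$ is a rotation-invariant kernel of rank $|S(p)|$. The dual vector $\alpha=p/|D|$ yields the classifier $p$. ∎

## 3 A General Dimension Bound

In this section, $D$ is any finite Abelian group and $p$ weakly represents $f:D\to\{-1,1\}$. We normalize $p$ so that $\|p\|=1$, and we set

$$s:=|S(p)|\ ,\qquad \pi(\zeta):=|\hat p(\zeta)|^2\ .$$

Then $\pi$ is a probability distribution. The quantity that takes the place of $\|\hat f\|_\infty$ is

$$\Lambda:=\max_\xi\ \sum_\zeta\pi(\zeta)\,|\hat f(\xi-\zeta)|\ . \tag{4}$$

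Clearly, $0<\Lambda\le\|\hat f\|_\infty$. We estimate the fourth moment of the Fourier-coefficients of $fp$ from both sides.

**Lemma 2** $\displaystyle\sum_\xi|\widehat{fp}(\xi)|^4\ \ge\ \frac1s$.

**Proof:** The right-hand side of (3) does not decrease when $g$ is replaced by $|g|$. Since $fp=|p|$, the sum in question is at least $\sum_{\xi\in S(p)}\pi(\xi)^2$. By the Cauchy–Schwarz inequality, this is at least $1/s$. ∎

**Lemma 3** $\displaystyle\sum_\xi|\widehat{fp}(\xi)|^4\ \le\ 32\,\Lambda^2 s$.

**Proof:** For $\lambda>0$, let $M(\lambda)$ be the number of $\xi$ with $|\widehat{fp}(\xi)|>\lambda$. Write $p=p'+p''$, where $p'$ consists of those terms of the Fourier-expansion with $|\hat p(\zeta)|>2\Lambda/\lambda$. These terms satisfy $|\hat p(\zeta)|\le\pi(\zeta)\lambda/(2\Lambda)$. By (2) and (4),

$$|\widehat{fp'}(\xi)|\ \le\ \frac{\lambda}{2\Lambda}\sum_\zeta\pi(\zeta)\,|\hat f(\xi-\zeta)|\ \le\ \frac\lambda2$$

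for every $\xi$. Each $\xi$ counted by $M(\lambda)$ therefore has $|\widehat{fp''}(\xi)|>\lambda/2$. Since $\|fp''\|=\|p''\|$, Parseval's identity gives

$$M(\lambda)\ \le\ \frac4{\lambda^2}\sum_{\zeta\in S(p)}\pi(\zeta)\cdot\big[\lambda\le2\Lambda/|\hat p(\zeta)|\big]\ .$$

We conclude that

$$\begin{aligned}
\sum_\xi|\widehat{fp}(\xi)|^4&=\int_0^\infty4\lambda^3M(\lambda)\,d\lambda\\
&\le16\sum_{\zeta\in S(p)}\pi(\zeta)\int_0^{2\Lambda/|\hat p(\zeta)|}\lambda\,d\lambda\\
&=16\sum_{\zeta\in S(p)}2\Lambda^2\ =\ 32\,\Lambda^2s\ .
\end{aligned}$$

∎

The two lemmas give $32\Lambda^2s^2\ge1$, and hence the following

**Theorem 4** *Let $D$ be a finite Abelian group. If $p$ weakly represents $f:D\to\{-1,1\}$ and $\|p\|=1$, then*

$$|S(p)|\ \ge\ \frac1{6\Lambda}\ ,$$

*where $\Lambda$ is given by (4).*

Unlike $\|\hat f\|_\infty$, the number $\Lambda$ depends on the classifier. In the next two sections, we construct a function for which $\Lambda$ can be controlled for all sparse classifiers.

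## 4 A Function with Its Spectrum near Four Cones

We define the function in Section 4.1 and estimate its Fourier-coefficients in Section 4.2.

### 4.1 Construction

Let $m\ge2$, $r=2^m$ and $q=r^2$. Consider the fields $\mathbb F_r\subset\mathbb F_q\subset\mathbb F_{q^2}$. Let $\mathrm{Tr}_r$ and $\mathrm{Tr}_q$ be the traces from $\mathbb F_r$ and $\mathbb F_q$ to $\mathbb F_2$. For $a\in\mathbb F_q$ and $u,\eta\in\mathbb F_{q^2}$, put

$$e(a):=(-1)^{\mathrm{Tr}_q(a)}\ ,\qquad N(u):=u^{q+1}\ ,\qquad B(u,\eta):=u\eta^q+u^q\eta\ .$$

The norm $N$ and the $\mathbb F_q$-bilinear form $B$ take values in $\mathbb F_q$, and $N(u+\eta)=N(u)+B(u,\eta)+N(\eta)$.

From now on, the domain is the additive group

$$D:=\mathbb F_q\times\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}\ .$$

A choice of bases over $\mathbb F_2$ identifies $D$ with the Boolean cube of dimension $n=10m$, and translations with reflections. Note that

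$$|D|=q^5\ ,\qquad q^3=2^{3n/5}\ .$$

We write points as $x=(t,y,z,u)$ and index the characters by $\xi=(a,b,c,\eta)$:

$$\chi_\xi(x)=e\big(at+by+cz+B(u,\eta)\big)\ .$$

We need two auxiliary functions from $\mathbb F_q$ to $\{-1,1\}$. With $t_1,\dots,t_{2m}$ denoting the coordinates of $t$ over $\mathbb F_2$, let

$$\beta(t):=(-1)^{t_1+t_3t_4+t_5t_6+\dots+t_{2m-1}t_{2m}}\ ,\qquad \kappa(z):=(-1)^{\mathrm{Tr}_r(z^{r+1})}\ .$$

Define

$$\psi(t,y,u):=\begin{cases}\beta\big(t+N(u)/y\big)&\text{if }y\ne0,\\ \beta(t)\,e\big(N(u)\big)&\text{if }y=0.\end{cases}$$

Fix $\omega\in\mathbb F_r\setminus\{0,1\}$ and let $\Theta:=\{0,1,\omega,\omega+1\}$. For $\theta\in\Theta$, let

$$f_\theta(t,y,z,u):=\psi(t,y,u)\cdot\kappa(z+\theta y)\ .$$

Our target function is the majority of three of these:

$$f:=\mathrm{MAJ}(f_1,f_\omega,f_{\omega+1})\ . \tag{5}$$

The fields can be constructed deterministically in time polynomial in $m$ [12]. So $f$ is computable in polynomial time.

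The Fourier-expansion of a majority of three involves the product of its arguments. In our case, that product is the fourth function of the same kind. Put $\varepsilon_0:=-1$ and $\varepsilon_\theta:=1$ for $\theta\neq0$.

**Lemma 5** *The function $f$ satisfies*

$$f=\frac12\sum_{\theta\in\Theta}\varepsilon_\theta f_\theta\ . \tag{6}$$

*Moreover, if $p$ weakly represents $f$, then the following holds pointwise for every $\sigma\in\Theta$:*

$$|p|\ \le\ \sum_{\theta\in\Theta\setminus\{\sigma\}}\varepsilon_\theta f_\theta\, p\ . \tag{7}$$

**Proof:** For $\theta\in\mathbb F_r$, we have

$$(z+\theta y)^{r+1}=z^{r+1}+\theta\,(zy^r+z^ry)+\theta^2y^{r+1}\ .$$

The sums of $1$, of $\theta$ and of $\theta^2$ over $\theta\in\Theta$ all vanish in characteristic 2. Hence $\prod_{\theta}\kappa(z+\theta y)=1$, and therefore $f_1f_\omega f_{\omega+1}=f_0$. Now (6) follows from the identity $\mathrm{MAJ}(b_1,b_2,b_3)=\frac12(b_1+b_2+b_3-b_1b_2b_3)$ for $b_i\in\{-1,1\}$.

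By (6), the right-hand side of (7) equals $2fp-\varepsilon_\sigma f_\sigma p$, which is at least $2|p|-|p|$. ∎

### 4.2 The Fourier-coefficients

We start with a classical Gauss sum. Its negative sign will matter in Section 5.

**Lemma 6** *For $\lambda\in\mathbb F_q\setminus\{0\}$ and $\eta\in\mathbb F_{q^2}$,*

$$\sum_{u\in\mathbb F_{q^2}}e\big(\lambda N(u)+B(u,\eta)\big)=-q\cdot e\big(N(\eta)/\lambda\big)\ .$$

**Proof:** We have $\lambda N(u)+B(u,\eta)=\lambda N(u+\eta/\lambda)+N(\eta)/\lambda$. The norm takes the value 0 once and every other value of $\mathbb F_q$ exactly $q+1$ times. Thus $\sum_ue(\lambda N(u))=1-(q+1)=-q$. ∎

The same calculation for the extension $\mathbb F_r\subset\mathbb F_q$ shows that $|\hat\kappa(c)|=q^{-1/2}$ for every $c$. The function $\beta$ is a product, on disjoint variables, of the character $(-1)^{t_1}$ and of $m-1$ functions whose Fourier-coefficients are $\pm1/2$. Therefore

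$$\hat\beta(0)=0\qquad\text{and}\qquad|\hat\beta(a)|\le2q^{-1/2}\ \text{ for all }a\ .$$

For $\theta\in\Theta$, define

$$\Gamma_\theta:=\big\{(a,b,c,\eta)\in D:\ a\ne0,\ \ a(b+\theta c)=N(\eta)\big\}\ .$$

This set has density slightly less than $1/q$ in $D$.

**Lemma 7** *For every $\theta\in\Theta$ and every $\xi\in D$,*

$$|\widehat{f_\theta}(\xi)|\ \le\ 2q^{-2}\cdot[\xi\in\Gamma_\theta]+4q^{-3}\ .$$

**Proof:** We first compute

$$\hat\psi(a,b,\eta)=q^{-4}\sum_{t,y,u}\psi(t,y,u)\,e\big(at+by+B(u,\eta)\big)\ .$$

The sum $\sum_t\psi(t,y,u)e(at)$ equals $q\,\hat\beta(a)\,e(aN(u)/y)$ if $y\neq0$, and $q\,\hat\beta(a)\,e(N(u))$ if $y=0$. In particular, $\hat\psi$ vanishes when $a=0$.

For $a\ne0$, we evaluate the sum over $u$ by Lemma 6 and obtain

$$\begin{aligned}
\hat\psi(a,b,\eta)&=-q^{-2}\hat\beta(a)\Big(e(N(\eta))+\sum_{y\ne0}e\big(y\,(b+N(\eta)/a)\big)\Big)\\
&=-q^{-2}\hat\beta(a)\Big(e(N(\eta))-1+q\cdot[ab=N(\eta)]\Big)\ .
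\end{aligned}$$

The absolute value is at most $2q^{-3/2}$ if $ab=N(\eta)$, and at most $4q^{-5/2}$ otherwise.

The substitution $z'=z+\theta y$ turns $by+cz$ into $(b+\theta c)y+cz'$. Hence

$$\widehat{f_\theta}(a,b,c,\eta)=\hat\psi(a,\,b+\theta c,\,\eta)\cdot\hat\kappa(c)\ .$$

The lemma follows because $|\hat\kappa(c)|=q^{-1/2}$. ∎

## 5 Dimension Bounds for Reflection-invariant Kernels

Throughout this section, $f$ is the function (5), and $p$ weakly represents $f$ with $\|p\|=1$. As in Section 3, $s=|S(p)|$ and $\pi=\hat p^{\,2}$. For $X\subseteq D$, we write $\pi(X)$ for the total mass of $X$. Note that $\xi-\zeta=\xi+\zeta$ in $D$.

Section 5.1 shows that $\pi$ has little mass on every translate of every $\Gamma_\theta$ when $s$ is small. Section 5.2 combines this with Theorem 4.

### 5.1 Sparse Classifiers Do Not Concentrate on a Cone

For $\theta\in\Theta$, let $\Pi_\theta$ be the operator that averages a function over each level set of the map $(t,y,z,u)\mapsto z+\theta y$. It preserves pointwise inequalities. It is also the orthogonal projection onto the span of the characters indexed by

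$$R_\theta:=\{(0,\theta c,c,0):c\in\mathbb F_q\}\ .$$

The first of our two inequalities does not use the sign pattern of $p$.

**Lemma 8** *For every $\theta\in\Theta$ and every $\xi\in D$,*

$$\pi(\xi+\Gamma_\theta)\ \le\ \frac2q+2q\,\big\|\Pi_\theta|p|\big\|^2\ .$$

**Proof:** Let $C\supseteq\Gamma_\theta$ be the set of all solutions of $a(b+\theta c)=N(\eta)$, including those with $a=0$. Consider the function

$$k(x):=\sum_{\zeta\in C}\chi_\zeta(x)\ .$$

To evaluate it at $x=(t,y,z,u)$, substitute $b'=b+\theta c$. The sum over $c$ contributes the factor $q\cdot[z=\theta y]$. Expressing the condition $ab'=N(\eta)$ by an average over $\lambda\in\mathbb F_q$, we get

$$k(x)=[z=\theta y]\sum_{\lambda\in\mathbb F_q}\ \sum_{a,b',\eta}e\big(\lambda ab'+\lambda N(\eta)+at+b'y+B(u,\eta)\big)\ .$$

For $\lambda=0$, the inner sum is $q^4\cdot[(t,y,u)=0]$. For $\lambda\ne0$, the sum over $a,b'$ gives $q\,e(ty/\lambda)$, and the sum over $\eta$ gives $-q\,e(N(u)/\lambda)$ by Lemma 6. Since

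$$\sum_{\lambda\neq0}e\big((ty+N(u))/\lambda\big)=q\cdot[ty=N(u)]-1\ ,$$

we arrive at

$$k(x)=k_+(x)-q^3\cdot[z=\theta y]\cdot[ty=N(u)]\ ,$$

where

$$k_+(x):=q^4\cdot[x=0]+q^2\cdot[z=\theta y]\ .$$

Both $k_+$ and $k_+-k$ are nonnegative. Hence $|k|\le2k_+-k$.

For independent uniform $x,x'\in D$, it follows that

$$\begin{aligned}
\pi(\xi+C)&=\mathbf E\ p(x)\,p(x')\,\chi_\xi(x+x')\,k(x+x')\\
&\le 2\,\mathbf E\ |p(x)|\,|p(x')|\,k_+(x+x')\ -\ \mathbf E\ |p(x)|\,|p(x')|\,k(x+x')\ .
\end{aligned}$$

The last expectation is the sum of the squared Fourier-coefficients of $|p|$ over $C$. It is nonnegative and can be dropped. The remaining expectation equals

$$q^4\cdot q^{-5}\,\|p\|^2+q^2\cdot q^{-1}\,\big\|\Pi_\theta|p|\big\|^2\ =\ \frac1q+q\,\big\|\Pi_\theta|p|\big\|^2\ .$$

∎

The second inequality runs in the opposite direction. It rests on (7), which lets us bound $\Pi_\sigma|p|$ without using $f_\sigma$.

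**Lemma 9** *Assume that $\mu\ge4/q$ and that $\pi(\xi+\Gamma_\theta)\le\mu$ for all $\theta\in\Theta$ and $\xi\in D$. Then, for every $\sigma\in\Theta$,*

$$\big\|\Pi_\sigma|p|\big\|^2\ \le\ \frac{144\,s\,\mu}{q^4}\ .$$

**Proof:** Fix $\theta\in\Theta\setminus\{\sigma\}$. A point $(a,b,c,\eta)$ belongs to $(0,\sigma c',c',0)+\Gamma_\theta$ if and only if

$$a\ne0\quad\text{and}\quad a\big(b+\theta c+(\sigma+\theta)c'\big)=N(\eta)\ .$$

Because $\sigma+\theta\ne0$, this holds for at most one $c'$. So the sets $\xi+\Gamma_\theta$ with $\xi\in R_\sigma$ are pairwise disjoint. The numbers $s_\xi:=|S(p)\cap(\xi+\Gamma_\theta)|$ therefore satisfy

$$\sum_{\xi\in R_\sigma}s_\xi\le s\ .$$

By (2), Lemma 7 and the Cauchy–Schwarz inequality,

$$\begin{aligned}
|\widehat{f_\theta p}(\xi)|&\le2q^{-2}\sum_{\zeta\in\xi+\Gamma_\theta}|\hat p(\zeta)|+4q^{-3}\sum_\zeta|\hat p(\zeta)|\\
&\le2q^{-2}\sqrt{s_\xi\,\mu}+4q^{-3}\sqrt s\ .
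\end{aligned}$$

We take the Euclidean norm over the $q$ points $\xi\in R_\sigma$ and use $2q^{-1/2}\le\sqrt\mu$:

$$\|\Pi_\sigma(f_\theta p)\|\ \le\ 2q^{-2}\sqrt{s\mu}+4q^{-5/2}\sqrt s\ \le\ 4q^{-2}\sqrt{s\mu}\ .$$

Now apply $\Pi_\sigma$ to (7). The inequality is preserved and its left-hand side is nonnegative, so

$$\big\|\Pi_\sigma|p|\big\|\ \le\ \sum_{\theta\ne\sigma}\|\Pi_\sigma(f_\theta p)\|\ \le\ 12\,q^{-2}\sqrt{s\mu}\ .$$

∎

**Corollary 10** *If $s<q^3/576$, then $\pi(\xi+\Gamma_\theta)\le4/q$ for all $\theta\in\Theta$ and $\xi\in D$.*

**Proof:** Let $\mu$ be the largest of the numbers $\pi(\xi+\Gamma_\theta)$, and suppose that $\mu>4/q$. Lemmas 8 and 9 then yield

$$\mu\ \le\ \frac2q+\frac{288\,s}{q^3}\,\mu\ <\ \frac\mu2+\frac\mu2\ ,$$

which is absurd. ∎

### 5.2 The Main Result

**Theorem 11** *Let $n=10m$ with $m\ge2$, and let $f$ be the Boolean function in $n$ variables given by (5). Then*

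$$d_{inv}(f)\ \ge\ d^{\,weak}_{inv}(f)\ \ge\ \frac{2^{3n/5}}{576}\ .$$

*Thus, for a reflection-invariant kernel of smaller dimension, every classifier that is not identically zero has the wrong sign on some input.*

**Proof:** By Lemma 1, it suffices to show that every weak representation $p$ of $f$ has $s\ge q^3/576$. Suppose that $s<q^3/576$. By (6), Lemma 7 and Corollary 10, every $\xi\in D$ satisfies

$$\sum_\zeta\pi(\zeta)\,|\hat f(\xi+\zeta)|\ \le\ \frac12\sum_{\theta\in\Theta}\Big(2q^{-2}\,\pi(\xi+\Gamma_\theta)+4q^{-3}\Big)\ \le\ 24\,q^{-3}\ .$$

Hence $\Lambda\le24q^{-3}$. Theorem 4 now gives $s\ge q^3/144$, contrary to our assumption. ∎

For weak representations of this function, the exponent cannot be improved.

**Lemma 12** *The function $f$ of Theorem 11 satisfies $d^{\,weak}_{inv}(f)\le2^{3n/5}/2$.*

**Proof:** Let $V\subseteq D$ be the $\mathbb F_2$-subspace defined by

$$y=0\ ,\qquad t_4=t_6=\dots=t_{2m}=0\ ,\qquad z\in\mathbb F_r\ ,\qquad u\in\mathbb F_q\ .$$

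It has $2^{m+1}\cdot r\cdot q=2q^2$ elements. On $V$, all $f_\theta$ coincide, and

$$f(t,0,z,u)=(-1)^{t_1+\mathrm{Tr}_q(u^2)+\mathrm{Tr}_r(z^2)}\ .$$

The exponent is additive, so $f$ agrees on $V$ with a character of $D$. The function $p(x)=f(x)\cdot[x\in V]$ weakly represents $f$, and $S(p)$ is a coset of the annihilator of $V$. Its size is $|D|/|V|=q^3/2$. ∎

Finally, we remove the divisibility condition on $n$.

**Corollary 13** *There is a polynomial-time computable family of functions $f^{(n)}:\{-1,1\}^n\to\{-1,1\}$, $n\ge20$, such that*

$$d_{inv}(f^{(n)})\ \ge\ d^{\,weak}_{inv}(f^{(n)})\ \ge\ 2^{3n/5-15}\qquad\text{and}\qquad d^{\,weak}_{inv}(f^{(n)})\le 2^{3n/5-1}\ .$$

*In particular, every threshold-of-parity circuit for $f^{(n)}$, with arbitrary real weights, has $\Omega(2^{3n/5})$ gates.*

**Proof:** Let $m=\lfloor n/10\rfloor$, and let $f^{(n)}$ apply the function (5) to the first $10m$ variables. The upper bound follows from Lemma 12.

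Given a weak representation $p$ of $f^{(n)}$, fix the remaining variables so that the restriction of $p$ is not identically zero. The restriction weakly represents $f$ and has at most $|S(p)|$ monomials. By Theorem 11, $|S(p)|\ge2^{6m}/576$. Since $6m\ge3n/5-5.4$ and $576<2^{9.6}$, this is at least $2^{3n/5-15}$.

A threshold of $\ell$ parities is represented by a polynomial with at most $\ell+1$ monomials, which gives the last assertion. ∎

## 6 Open Problems

The main question is whether a function computable in polynomial time can require dimension $2^{(1-o(1))n}$. Theorem 4 alone cannot settle it. Averaging over $\xi$ in (4) shows that $\Lambda\ge2^{-n}\|\hat f\|_1$. On the other hand, Bruck and Smolensky [2] proved that $d_{inv}(f)=O(n\|\hat f\|_1^2)$. A lower bound on $d_{inv}(f)$ obtained from Theorem 4 is therefore at most $O(n^{1/3}2^{2n/3})$. We do not know whether a specific function reaches the exponent $2/3$ in this way.

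Lemma 12 determines the order of $d^{\,weak}_{inv}(f)$ for our function, but $d_{inv}(f)$ may be larger. Any improvement for this function must use the fact that a correct classifier is nonzero on every input, which our proof does not exploit.

Theorem 4 holds for all finite Abelian groups, whereas Lemma 5 relies on squaring being additive in characteristic 2. It would be interesting to obtain the exponent $3/5$ for rotation-invariant kernels over cyclic groups.
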